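# Near-Optimal Sample Complexity in Zero-Sum Extensive-Form Games with a Small Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Oracle methods aim to solve a game with a small equilibrium without paying for the whole tree. Their existing bounds rely on a best-response oracle and depend on the restricted game that a run happens to build. We determine how much a small equilibrium helps when every access to the game is counted.

Consider a finite two-player zero-sum game with perfect recall and payoffs in $[0,1]$. The size of a pure strategy is the number of nodes it leaves reachable, and the size of a mixed strategy is the expectation of this number. Let $X$ be the size of the smallest equilibrium and $K$ the largest size of any strategy. Our first algorithm finds an $\epsilon$-Nash equilibrium after reading $O(XK/\epsilon)$ distinct nodes. Our second controls both players and finds one, with high probability, from $\tilde O(XK/\epsilon^2)$ sampled episodes. Neither needs an oracle or any knowledge of the tree, $X$ or $K$, and both certify their output.

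In the worst case over games with given $X$ and $K$, the second bound is optimal up to logarithmic factors. The first is optimal up to a constant once $X$ is at least of order $\log(1/\epsilon)$. In alternating games with uniform branching, $K$ has the order of the square root of the tree size, so both bounds are sublinear for small $X$ and fixed $\epsilon$.

**Keywords:** Double Oracle, Sample Complexity, Regret Minimization, Nash Equilibrium, Lower Bounds

## 1 Introduction

Extensive-form games (EFGs) describe sequential play under hidden information, and the main obstacle to solving them is the size of the tree. Counterfactual Regret Minimization (CFR; Zinkevich et al., 2007) traverses the tree repeatedly. Sampling methods avoid full traversals, but their guarantees still grow with the number $|S|$ of information sets. In the worst case this cannot be avoided (Fiegel et al., 2023).

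Double Oracle (DO) methods try to do better on games with small equilibria by solving a growing sequence of restricted games. Tang et al. (2024) bound the cost of such methods in terms of the number $k$ of restricted games and the size of the last one, which we write $X_{\mathrm{DO}}$. Both quantities describe the run, and a small equilibrium need not make them small. Their analysis also charges each best response at the size of the restricted game. Yet the first best response, which is to the uniform strategy, already depends on every leaf. This leaves open the question behind the method:

> ***Q: If a game has a small equilibrium, how many samples does it take to find an equilibrium when nothing is free?***

We answer it in terms of two properties of the game. The first, $X$, is at most the cost of a best-response traversal against an equilibrium strategy. The second, $K$, is the largest cost of such a traversal against a *pure* strategy. Throughout, games are finite, two-player and zero-sum, with perfect recall and payoffs in $[0,1]$.

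First, we introduce **Fractional Double Oracle (FDO)**. It gives every unexplored node its own expansion frequency, equal to the probability that chance and the opponent lead there. FDO reaches an $\epsilon$-Nash equilibrium ($\epsilon$-NE) within $\lceil 4X/\epsilon\rceil$ rounds, however large the game is. It reads $O(XK/\epsilon)$ distinct nodes.

Second, for games that can only be sampled by playing them, we introduce **Audited Self-Play (ASP)**. One player learns to maximize the payoff that an adversarial auditor can confirm from the data. ASP finds an $\epsilon$-NE from $\tilde O(XK/\epsilon^2)$ episodes with high probability, and each update touches only the sampled path. The learner may have linear regret in the original game. We show that this is necessary: on some games, low-regret self-play needs nearly quadratically more samples to give that player a good average strategy.

Third, we prove matching lower bounds, which hold even when the small equilibrium is pure. In particular, no algorithm has a cost bounded by $X$ and $\epsilon$ alone. Table 1 summarizes the results.

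**Table 1.** Cost of reaching an $\epsilon$-NE. Here $H$ is the depth and $|A|$ the largest number of actions. The two bounds of Tang et al. (2024) use the best-response accounting described above. The lower bounds assume $\epsilon\le1/16$ and $64\le X\le K$, and the first also assumes $X\ge8\log_2(1/\epsilon)$.

| Access | Result | Cost | Unit |
|---|---|---|---|
| Nodes | AdaDO (Tang et al., 2024) | $\tilde O(k\lvert A\rvert X_{\mathrm{DO}}^3/\epsilon^2)$ | visits |
| | **FDO** (Theorem 1) | $O(XK/\epsilon)$ | distinct nodes |
| | **Lower bound** (Theorem 7) | $\Omega(XK/\epsilon)$ | distinct nodes |
| Episodes and oracle | SADO (Tang et al., 2024) | $\tilde O(kH\lvert A\rvert X_{\mathrm{DO}}^2/\epsilon^2)$ | visits |
| Episodes | Y. Zhang (2026) | $\tilde O(H\lvert S\rvert\lvert A\rvert/\epsilon^2)$ | episodes |
| | **ASP** (Theorem 5) | $\tilde O(XK/\epsilon^2)$ | episodes |
| | **Lower bound** (Theorem 7) | $\Omega(XK/\epsilon^2)$ | episodes |

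To our knowledge, these are the first guarantees for general imperfect-information games in which one small equilibrium suffices for a cost sublinear in the number of infoset–action pairs. They improve on earlier bounds only when $XK$ is small compared with the game.

## 2 Preliminaries and Related Works

### 2.1 Two-Player Extensive-Form Games

A game is a finite tree with nodes $h$, leaves $z\in Z$ and depth $H$. Each inner node belongs to player 1, player 2 or chance. The nodes of player $i$ are partitioned into **infosets** $s\in S_i$ with action sets $A(s)$. We put $S=S_1\cup S_2$ and $|A|=\max_s|A(s)|$. Both players have perfect recall. Payoffs are normalized so that $v_i(z)\in[0,1]$ and $v_1(z)+v_2(z)=1$.

For a behavior strategy $\rho$ of one player, $x^\rho(h)$ is the product of that player's action probabilities on the path to $h$. It is constant on each of the player's infosets, and we write $x^\rho(s)$ for that value. The corresponding product for chance is $p(h)$. For a function $\ell$ on leaves and strategies $\rho,\sigma$ of the two players, in either order, let
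$$\ell(\rho,\sigma)=\sum_z p(z)\,x^\rho(z)\,x^\sigma(z)\,\ell(z).$$
The **average** of several strategies is the strategy whose vector $x$ is the average of theirs.

The **guarantee** of a strategy $\rho$ of player $i$ is $g_i(\rho)=\min_\sigma v_i(\rho,\sigma)$. Its maximum is the value $v_i^*$, and $v_1^*+v_2^*=1$. We call $\rho$ $\epsilon$-optimal if $g_i(\rho)\ge v_i^*-\epsilon$, and optimal if this holds with $\epsilon=0$. A profile $(\pi_1,\pi_2)$ is an **$\epsilon$-NE** if its exploitability $1-g_1(\pi_1)-g_2(\pi_2)$ is at most $\epsilon$.

A **plan** $\tau$ is a reduced pure strategy. It picks an action at each infoset not ruled out by its own earlier actions, and these infosets form $\operatorname{dom}\tau$. It **allows** $h$ if $x^\tau(h)=1$. A strategy $\rho$ induces the distribution
$$P_\rho(\tau)=\prod_{s\in\operatorname{dom}\tau}\rho(s,\tau(s)),$$
under which $h$ is allowed with probability $x^\rho(h)$.

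**Definition (Size).** The *size*, *width* and *decision count* of a strategy $\rho$ of player $i$ are
$$N(\rho)=\sum_h x^\rho(h),\qquad W(\rho)=\sum_z p(z)x^\rho(z),\qquad D(\rho)=\sum_{s\in S_i}x^\rho(s).$$
Let $\bar W_i$ and $\bar D_i$ be the maxima of $W$ and $D$ over the strategies of player $i$. Define
$$X=\max_i\ \min_{\rho\text{ optimal for }i}N(\rho),\qquad K=\max_i\ \max_\rho N(\rho).$$

Thus $N(\rho)$ is the expected number of nodes allowed by a plan drawn from $\rho$. It is at most the number of nodes with $x^\rho(h)>0$, which a best-response traversal against $\rho$ visits. We always have $1\le W\le N$ and $D+1\le N$. Our theorems use $W$ and $D$ where possible, since these can be far smaller than $N$ in games with many chance outcomes.

**Example.** Let the players alternate for an even number $H$ of moves. At each turn, $b\ge2$ actions continue and one action ends the game, as a fold does. The tree has $\Theta(b^H)$ nodes and $K=\Theta(b^{H/2})$. Depending on the payoffs, $X$ can be as small as a constant. Every node is allowed by some plan of size $O(bH)$, so restricting attention to plans of that size removes nothing from the tree.

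We use two access models. In both, the tree is initially unknown.

- **Node access.** The algorithm may read the root or any child of a node it has read. This reveals the payoff, or the chance probabilities, or the acting player with the infoset and actions. The cost is the number of distinct nodes read.
- **Episode access.** The algorithm plays both sides from the root to a leaf. It observes both players' infosets and available actions, and the final payoff. The cost is the number of episodes.

### 2.2 Regret Minimization and Stochastic Regret Minimization

The average regret of player $i$ along profiles $\pi^1,\dots,\pi^T$ is
$$\max_\rho\frac1T\sum_t\big[v_i(\rho,\pi^t_{-i})-v_i(\pi^t_i,\pi^t_{-i})\big].$$
CFR and Monte Carlo CFR (Lanctot et al., 2009) make both regrets small and return the average strategies.

Under episode access, Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) brought the sample complexity down to linear in the number of infoset–action pairs. Y. Zhang (2026) attains the minimax rate without knowing the tree. See also arXiv:2612.47225 for the unknown-tree setting.

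ASP uses several known ideas. Its loss estimates are those of implicit exploration (Kocák et al., 2014; Neu, 2015; Kozuno et al., 2021). It runs multiplicative weights on plans through local updates, as in Farina et al. (2022). Training a main player against a separate exploiter appears in Jin et al. (2022). The width $W(\rho)$ is a coverability coefficient, in the sense of Xie et al. (2023), for the problem faced by the opponent of $\rho$. Our addition is to charge the learner for the opponent's implicit exploration.

### 2.3 Double Oracle Methods

DO (McMahan et al., 2003) and its extensive-form versions (Bošanský et al., 2014; McAleer et al., 2021) enlarge a restricted game with best responses from the full game. Tang et al. (2024) study how often this should happen. Normal-form DO can take exponentially many iterations on EFGs under adversarial tie-breaking (Zhang and Sandholm, 2024). For matrix games, Maiti et al. (2023) give query bounds in terms of the equilibrium support.

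The closest work on trees is by Zhang and Sandholm (2020, 2021). They certify equilibria using optimistic and pessimistic payoffs at unexplored nodes, and FDO uses the same restricted games. Their convergence bounds depend on the size of the tree explored. They also show that finding a certificate can take time exponential in the size of the smallest one.

For AND/OR and MIN/MAX trees, it is known that one can pay at most the cost of the cheapest proof times a factor governed by the largest proof (Charikar et al., 2002; Cicalese and Laber, 2011). The credits in FDO follow the fractional covering idea of that literature. Mixed strategies and hidden information change the answer by a factor $1/\epsilon$, which we show is necessary.

## 3 Fractional Double Oracle

Let $U$ be the set of nodes read so far. Its **frontier** $F$ consists of the unread nodes whose parent has been read. When $U$ is empty, $F$ is the root alone.

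The **restricted game** $\mathbf G_i(U)$ is the zero-sum game in which player $i$ receives
$$v_i^U(z)=v_i(z)\,\mathbf 1[z\in U].$$
Equivalently, play stops at the frontier and player $i$ receives zero there. This is a perfect-recall game on $U\cup F$, so the sequence-form linear program solves it in time polynomial in its description (Koller et al., 1994). We extend its strategies arbitrarily to unread infosets.

A DO method would now traverse everything reachable against the opponent's restricted equilibrium strategy. If that strategy is mixed, the traversal can cover the whole tree. FDO instead credits each frontier node with its reach probability, and reads the node when the credit reaches one.

**Algorithm 1: Fractional Double Oracle**

Input: $\epsilon$. Set $U=\emptyset$ and all credits $w_1(h)=w_2(h)=0$. For $t=1,2,\dots$:

1. Let $F^t$ be the frontier of $U$.
2. For $i=1,2$, solve $\mathbf G_i(U)$. Let $L_i^t$ be its value to player $i$. Let $\pi_i^t$ and $\sigma_{-i}^t$ be optimal strategies of player $i$ and of the opponent.
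3. For $i=1,2$ and $f\in F^t$, add $p(f)\,x^{\sigma^t_{-i}}(f)$ to $w_i(f)$.
4. Read each $f\in F^t$ with $\max\{w_1(f),w_2(f)\}\ge1$ and add it to $U$.
5. If $L_1^t+L_2^t\ge1-\epsilon$, return $(\pi_1^t,\pi_2^t)$.

### 3.1 Convergence Guarantee and Sample Complexity

**Theorem 1.** *After $T$ rounds, FDO has read at most $T(\bar W_1+\bar W_2)$ nodes. For each player $i$ and every strategy $\rho$ of that player,*
$$g_i(\pi_i^T)\ \ge\ L_i^T\ \ge\ g_i(\rho)-\frac{2N(\rho)}{T}.\tag{1}$$
*Hence FDO returns an $\epsilon$-NE within $\lceil4X/\epsilon\rceil$ rounds, having read at most $2K\lceil4X/\epsilon\rceil$ nodes.*

If $\rho$ guarantees more than the restricted value, it must reach the frontier against $\sigma^t_{-i}$. The nodes it allows then collect credit, and each can collect only a bounded amount. Since (1) holds for every $\rho$, a small approximate equilibrium is also enough, up to its own error.

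The theorem counts distinct nodes. Each round also solves two linear programs on the explored tree and its frontier.

### 3.2 Games with Known Payoff Bounds

Suppose that reading $h$ also reveals numbers $\alpha_i(h)\in[0,1]$ that are nondecreasing along paths and equal $v_i$ at leaves. Redefine $v_i^U(z)$ as $\alpha_i$ of the last node of $U$ on the path to $z$, or zero if $U$ is empty.

Following Zhang and Sandholm (2020), call a nonempty ancestor-closed set $U^*$ an **$\epsilon_0$-certificate** if the values of $\mathbf G_1(U^*)$ and $\mathbf G_2(U^*)$ sum to at least $1-\epsilon_0$. A certificate can be small even when every play is long.

**Proposition 2.** *If $U^*$ is an $\epsilon_0$-certificate and $\epsilon>\epsilon_0$, then FDO with these payoffs finds an $\epsilon$-certificate and an $\epsilon$-NE after reading at most $2K\lceil4|U^*|/(\epsilon-\epsilon_0)\rceil$ nodes.*

## 4 Audited Self-Play

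We now turn to episode access. One run of ASP produces a strategy for one player, the **learner**. The other player is the **auditor**.

### 4.1 The Update Rule

Both players use the same rule. Suppose a player with strategy $\pi$ and step size $\eta$ reaches the leaf $z$ and is assigned a loss $\ell\in[0,1]$. Let $(s_1,a_1),\dots,(s_J,a_J)$ be that player's decisions on the path. Put
$$\theta=\frac{\eta\,\ell}{x^\pi(z)+2\eta},\qquad B_j=1-\theta\prod_{l>j}\pi(s_l,a_l)\quad(0\le j\le J).$$
The new strategy is
$$\pi'(s_j,a_j)=\pi(s_j,a_j)\frac{B_j}{B_{j-1}},\qquad \pi'(s_j,a)=\frac{\pi(s_j,a)}{B_{j-1}}\quad(a\ne a_j),\tag{2}$$
with all other infosets unchanged. This takes $O(H|A|)$ operations.

**Lemma 3.** *A player starts from the uniform strategy $\pi^1$ and applies (2) for $T$ episodes. In episode $t$, the opponent's strategy $\sigma^t$ and a function $\ell^t:Z\to[0,1]$ are determined by the past. The leaf $z^t$ is drawn under $(\pi^t,\sigma^t)$, and the loss is $\ell^t(z^t)$. Let $V$ be the set of the player's infosets met in these episodes, and let*
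$$C(\tau)=\sum_{s\in V\cap\operatorname{dom}\tau}\ln\big(2|A(s)|^2\big).$$
*With probability at least $1-\delta$, every plan $\tau$ satisfies*
$$\sum_{t=1}^T\ell^t(z^t)\frac{x^{\pi^t}(z^t)}{x^{\pi^t}(z^t)+2\eta}\ \le\ \sum_{t=1}^T\ell^t(\tau,\sigma^t)+\frac{C(\tau)+\ln(1/\delta)}{\eta}.$$

The error term involves only infosets that were actually met. This lets the algorithm certify a strategy in a tree that it has mostly not seen.

### 4.2 Convergence Guarantee and Sample Complexity

Applied to the auditor, Lemma 3 turns its left side into a lower confidence bound on the learner's guarantee. We let the learner maximize that quantity. A payoff then counts for little if the auditor gave very small probability to its own moves on the path. This steers the learner away from lines in which the opponent has too many replies to check.

**Algorithm 2: One run of Audited Self-Play**

Input: learner $i$, step sizes $\eta,\beta\in(0,1]$, length $T$, and $\delta\in(0,1)$. The learner's strategy $\pi^1$ and the auditor's strategy $\sigma^1$ are uniform. For $t=1,\dots,T$:

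1. Play an episode with $(\pi^t,\sigma^t)$, ending at $z^t$.
2. Compute $r^t(z^t)$, where
$$r^t(z)=v_i(z)\,\frac{x^{\sigma^t}(z)}{x^{\sigma^t}(z)+2\beta}.$$
3. Update the auditor by (2) with step size $\beta$ and loss $v_i(z^t)$.
4. Update the learner by (2) with step size $\eta$ and loss $1-r^t(z^t)$.

Return the average $\bar\pi$ of $\pi^1,\dots,\pi^T$ and the number
$$L=\frac1T\sum_t r^t(z^t)-\frac{\hat C+\ln(3/\delta)}{\beta T},$$
where $\hat C$ is the maximum of $C(\tau)$ over the auditor's plans.

One backward pass over the visited infosets computes $\hat C$. The average can be stored as the list of updates and played by drawing $t$ uniformly.

**Theorem 4.** *Let $\lambda=\ln(3|A|^2/\delta)$. With probability at least $1-\delta$, every strategy $\rho$ of the learner satisfies*
$$g_i(\bar\pi)\ \ge\ L\ \ge\ g_i(\rho)-2\beta W(\rho)-\frac{\lambda(\bar D_{-i}+1)}{\beta T}-4\eta\bar W_{-i}-\frac{\lambda(D(\rho)+2)}{\eta T}.\tag{3}$$

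On the learner's side, only the comparator $\rho$ enters (3). The sizes of the learner's own iterates do not appear.

Because $L$ is valid for all step sizes, we can search over them. The full **ASP** algorithm proceeds in phases $j=1,2,\dots$. In phase $j$ it runs Algorithm 2 for both players and all $\eta,\beta\in\{2^{-1},\dots,2^{-j}\}$, with $T=2^j$ and failure probability $\delta/(4j^4)$. For each player $i$ it keeps the output with the largest bound $L_i$. It stops when $L_1+L_2\ge1-\epsilon$.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$ and*
$$Q=\max_i\ \min_{\rho\text{ optimal for }i}\Big[W(\rho)(\bar D_{-i}+1)+(D(\rho)+2)\bar W_{-i}\Big].$$
*Then $Q\le3XK$. With probability at least $1-\delta$, ASP stops and returns an $\epsilon$-NE after $\tilde O(Q/\epsilon^2)$ episodes. The hidden factor is polylogarithmic in $Q|A|/(\epsilon\delta)$.*

ASP can be combined with a worst-case optimal method without knowing which is better. Split the episode budget between them, and return the output of ASP if it has stopped and the other output if it has not.

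### 4.3 Comparison to Regret Minimization

Consider the following game. Player 1 either stops, with payoff $1/2$, or picks one of $n$ rows. Player 2 sees the row and picks one of $n$ columns. Player 1 receives $1$, except at one unknown column in each row, where the payoff is $0$.

Stopping is optimal and has size $2$, and $K=O(n)$. By (1), FDO has a $\frac18$-optimal strategy for player 1 after reading $O(n)$ nodes. By (3), a run of ASP with $\beta=\Theta(1)$ and $\eta=\Theta(1/n)$ finds one from $O(n\log n)$ episodes with probability $3/4$.

**Proposition 6.** *Let $n\ge32$. Suppose an algorithm observes at most $T$ leaves of this game and produces a sequence of profiles. Suppose that for every placement of the zeros, with probability at least $3/4$, player 1 has average regret at most $1/8$ and a $\frac18$-optimal average strategy. Then $T\ge n^2/64$.*

A low-regret player keeps choosing rows until the opponent has learned to refute them. An audited learner gives up those winnings because they cannot be confirmed. The separation concerns the strategy of player 1, since player 2 has no small optimal strategy in this game.

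## 5 Lower Bounds

Let $\mathcal G(X,K)$ be the class of games in which each player has a *pure* optimal strategy of size at most $X$, and every strategy has size at most $K$.

**Theorem 7.** *Let $\epsilon\le1/16$ and $64\le X\le K$. Suppose a randomized algorithm of cost at most $T$ returns an $\epsilon$-NE with probability at least $3/4$ on every game in $\mathcal G(X,K)$.*

*(a) Under node access, $T=\Omega(XK/\epsilon)$, provided $X\ge8\log_2(1/\epsilon)$.*

*(b) Under episode access, $T=\Omega(XK/\epsilon^2)$.*

*Both bounds hold even if the tree and its infosets are known in advance.*

Both parts use a game $\Gamma(d,n,m)$ with three stages.

1. Player 2 either passes, which ends the game, or continues.
2. There are $d$ rounds in which player 1 picks a bit and player 2 picks one without seeing it. Both bits are then revealed. A mismatch ends the game with payoff $1$ to player 1.
3. If all rounds match, the bits select one of $2^d$ boards. Player 1 picks one of its $n$ rows. Player 2 sees the row and picks one of its $m$ cells.

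Each cell is *high* or *low*. Among all $2^dn$ rows, one **special** row has only high cells. Every other row has exactly one low cell.

The matching rounds multiply the number of boards by $2^d$ but add only $O(d)$ to the size of a strategy. They produce the factor $1/\epsilon$ in part (a). Taking $X=K=\Theta(\log(1/\epsilon))$ also shows that no bound polynomial in $X$ and $K$ is possible for exact equilibria.

## 6 Conclusion

With all accesses counted, the worst-case cost of an approximate equilibrium is governed by the size of the smallest equilibrium times the size of the largest pure strategy. In the ranges covered by Theorem 7, the rates are $\Theta(XK/\epsilon)$ nodes and $\tilde\Theta(XK/\epsilon^2)$ episodes. They are attained by setting the expansion frequency node by node, and by rewarding a learner only for payoff that can be confirmed.

Optimality here is over the class $\mathcal G(X,K)$ and does not hold game by game. ASP also needs the auditor's reach probabilities, so it is a centralized method. We have not evaluated either algorithm experimentally.

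## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $x^\rho(h)$, $p(h)$ | Contributions of a strategy and of chance to the reach of $h$ |
| $g_i(\rho)$, $v_i^*$ | Guarantee of $\rho$, and value of the game |
| $\tau$, $P_\rho$ | A plan, and the distribution on plans induced by $\rho$ |
| $N$, $W$, $D$ | Size, width and decision count |
| $X$, $K$ | Smallest equilibrium size, and largest strategy size |
| $U$, $F$, $w_i$ | Nodes read, frontier, and credits |
| $\eta$, $\beta$ | Step sizes of the learner and the auditor |
| $L$ | Certified lower bound on a guarantee |

## Appendix B. Proofs

### Proof of Theorem 1

*Nodes read.* For any strategy $\sigma$, the weight $p(h)x^\sigma(h)$ of an inner node is at most the total weight of its children. No frontier node is an ancestor of another, so
$$\sum_{f\in F^t}p(f)x^\sigma(f)\le W(\sigma).$$
Each round therefore issues at most $\bar W_1+\bar W_2$ credit. Every node read has received at least one unit, which proves the first claim.

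*Guarantee.* Since $v_i^U\le v_i$, we have $g_i(\pi_i^t)\ge L_i^t$. Since $U$ only grows, $L_i^t$ is nondecreasing in $t$.

Fix $\rho$ and a round $t$. Let $U$ be the set at the start of that round and $\sigma=\sigma^t_{-i}$. The payoffs $v_i$ and $v_i^U$ differ by at most $1$, and only on plays that meet $F^t$. Also $v_i^U(\rho,\sigma)\le L_i^t$, because $\sigma$ is optimal in $\mathbf G_i(U)$. Hence
$$g_i(\rho)\le v_i(\rho,\sigma)\le L_i^t+\sum_{f\in F^t}x^\rho(f)\,p(f)x^\sigma(f).\tag{4}$$
The factor $p(f)x^\sigma(f)$ is the increase of $w_i(f)$ in round $t$. Each increase is at most $1$, and a node leaves the frontier once its credit reaches $1$. So $w_i(h)<2$ at all times. Summing (4) over the rounds gives
$$T\big(g_i(\rho)-L_i^T\big)\le\sum_{t=1}^T\big(g_i(\rho)-L_i^t\big)\le\sum_hx^\rho(h)w_i(h)\le2N(\rho).$$
This is (1).

*Stopping.* Apply (1) to a smallest optimal strategy of each player. Then $1-L_1^T-L_2^T\le4X/T$, so FDO stops by round $\lceil4X/\epsilon\rceil$. The first inequality in (1) shows that its output is an $\epsilon$-NE. Finally, $\bar W_1+\bar W_2\le2K$. ∎

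### Proof of Proposition 2

The new payoffs $v_i^U$ are still at most $v_i$ and nondecreasing in $U$. Let $L_i^*$ be the value of $\mathbf G_i(U^*)$, and let $\rho$ be optimal for player $i$ in that game.

Suppose the path to $z$ avoids $F^t\cap U^*$. Then its nodes in $U^*$ all lie in $U$, so $v_i^{U^*}(z)\le v_i^U(z)$. With $\sigma=\sigma^t_{-i}$ we get
$$L_i^*\le v_i^{U^*}(\rho,\sigma)\le L_i^t+\sum_{f\in F^t\cap U^*}p(f)x^\sigma(f).$$
Summing as before gives $L_i^*-L_i^T\le2|U^*|/T$. Thus $L_1^T+L_2^T\ge1-\epsilon_0-4|U^*|/T$, and FDO stops by round $\lceil4|U^*|/(\epsilon-\epsilon_0)\rceil$. The count of nodes read is unchanged. ∎

### Proof of Lemma 3

*Step 1: the update on plans.* We have $0\le\theta\le1/2$ and
$$B_{j-1}=1-\pi(s_j,a_j)+\pi(s_j,a_j)B_j.$$
So (2) defines a strategy, and all probabilities stay positive.

If $\tau$ allows $z$, its probability is multiplied by $\prod_jB_j/B_{j-1}=(1-\theta)/B_0$. Otherwise $\tau$ first departs from the path at some $s_j$. By perfect recall, $s_{j+1},\dots,s_J$ are then outside its domain, and the multiplier is $(B_{j-1}/B_0)/B_{j-1}=1/B_0$. In both cases,
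$$P_{\pi'}(\tau)=P_\pi(\tau)\,\frac{1-\theta x^\tau(z)}{1-\theta x^\pi(z)}.\tag{5}$$

*Step 2: plans that the data cannot distinguish.* Let $\mu=P_{\pi^1}$. Call two plans equivalent if they have the same restriction to $V$. The set $V$ contains all of the player's infosets that precede any of its members. Therefore the class of $\tau$ has $\mu$-probability
$$\mu_\tau=\prod_{s\in V\cap\operatorname{dom}\tau}\frac1{|A(s)|}.$$
If all of the player's infosets on the path to $z$ lie in $V$, then $x^\tau(z)$ is constant on each class.

*Step 3: the potential.* Let $\theta_t$ be the value of $\theta$ in episode $t$, and put $\phi_t(\tau)=1-\theta_tx^\tau(z^t)$. Let $E$ be the left side of the inequality in the lemma. Iterating (5) and summing over plans gives
$$\sum_\tau\mu(\tau)\prod_t\phi_t(\tau)=\prod_t\big(1-\theta_tx^{\pi^t}(z^t)\big)\le e^{-\eta E}.$$
The product $\prod_t\phi_t$ is constant on classes. Keeping only the class of $\tau$ yields
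$$\eta E\le\ln\frac1{\mu_\tau}+\sum_t\ln\frac1{\phi_t(\tau)}.\tag{6}$$

*Step 4: concentration.* Let $O_t$ be the set of leaves for which all of the player's infosets on the path were met before episode $t$. This set is determined by the past. Define
$$Y_t(\tau)=\frac{\eta\,\ell^t(z^t)\,x^\tau(z^t)}{x^{\pi^t}(z^t)}\,\mathbf 1[z^t\in O_t].$$
Its conditional mean given the past is
$$\bar Y_t(\tau)=\eta\sum_{z\in O_t}p(z)x^\tau(z)x^{\sigma^t}(z)\ell^t(z)\le\eta\,\ell^t(\tau,\sigma^t).$$
Since $1+y\le e^y$, for each fixed $\tau$ the variable
$$M(\tau)=\prod_t\big(1+Y_t(\tau)\big)e^{-\bar Y_t(\tau)}$$
has expectation at most $1$. By Markov's inequality, $\sum_\tau\mu(\tau)M(\tau)\le1/\delta$ with probability at least $1-\delta$.

Both $Y_t$ and $\bar Y_t$ involve only leaves in $O_t$, so $M$ is constant on classes. On the event above, every $\tau$ therefore satisfies $M(\tau)\le1/(\delta\mu_\tau)$. This gives
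$$\sum_t\ln\big(1+Y_t(\tau)\big)\le\eta\sum_t\ell^t(\tau,\sigma^t)+\ln\frac1{\delta\mu_\tau}.\tag{7}$$

*Step 5: combining the bounds.* If $\tau$ does not allow $z^t$, then $\phi_t(\tau)=1$. Suppose it does, and write $\ell=\ell^t(z^t)$ and $x=x^{\pi^t}(z^t)$. If $z^t\in O_t$, then
$$\frac1{\phi_t(\tau)}=1+\frac{\eta\ell}{x+2\eta-\eta\ell}\le1+Y_t(\tau).$$
If $z^t\notin O_t$, the episode meets an infoset of $\operatorname{dom}\tau$ for the first time. This happens at most $|V\cap\operatorname{dom}\tau|$ times, and each time $\phi_t(\tau)\ge1/2$. Hence
$$\sum_t\ln\frac1{\phi_t(\tau)}\le|V\cap\operatorname{dom}\tau|\ln2+\sum_t\ln\big(1+Y_t(\tau)\big).$$
Combine this with (6) and (7), and use $C(\tau)=|V\cap\operatorname{dom}\tau|\ln2+2\ln(1/\mu_\tau)$. ∎

### Proof of Theorem 4

We use three events, each of probability at least $1-\delta/3$. Write $\bar r=\frac1T\sum_tr^t(z^t)$.

*The auditor.* Apply Lemma 3 with loss $v_i$ and step size $\beta$. Its left side is $T\bar r$. Every plan $\tau$ of the auditor thus satisfies
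$$\bar r\le v_i(\bar\pi,\tau)+\frac{\hat C+\ln(3/\delta)}{\beta T}.$$
Minimizing over $\tau$ gives $L\le g_i(\bar\pi)$. Also $\hat C\le\lambda\bar D_{-i}$, so
$$L\ge\bar r-\frac{\lambda(\bar D_{-i}+1)}{\beta T}.\tag{8}$$

*The learner.* Let $b_t=2\eta/(x^{\pi^t}(z^t)+2\eta)$. Apply Lemma 3 with loss $1-r^t$, and average over $\tau\sim P_\rho$. The mean of $|\operatorname{dom}\tau|$ is $D(\rho)$, so
$$\sum_t\big(1-r^t(z^t)\big)(1-b_t)\le\sum_t\big(1-r^t(\rho,\sigma^t)\big)+\frac{\lambda(D(\rho)+1)}\eta.$$
Since $(1-r)(1-b)\ge1-r-b$ for $r,b\ge0$, it follows that
$$T\bar r\ge\sum_tr^t(\rho,\sigma^t)-\sum_tb_t-\frac{\lambda(D(\rho)+1)}\eta.\tag{9}$$
The audit costs the comparator little, whatever the auditor does:
$$v_i(\rho,\sigma^t)-r^t(\rho,\sigma^t)\le\sum_zp(z)x^\rho(z)\frac{2\beta\,x^{\sigma^t}(z)}{x^{\sigma^t}(z)+2\beta}\le2\beta W(\rho).\tag{10}$$

*The terms $b_t$.* The same calculation with the roles exchanged shows that the conditional mean of $b_t$ is at most $2\eta W(\sigma^t)\le2\eta\bar W_{-i}$. As $e^b\le1+2b$ on $[0,1]$, we get
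$$\mathbb E\exp\Big(\sum_tb_t\Big)\le\exp(4\eta\bar W_{-i}T).$$
By Markov's inequality and $\eta\le1$, with probability at least $1-\delta/3$,
$$\sum_tb_t\le4\eta\bar W_{-i}T+\lambda/\eta.\tag{11}$$

Substitute (10), (11) and $v_i(\rho,\sigma^t)\ge g_i(\rho)$ into (9). Then (8) gives (3). ∎

### Proof of Theorem 5

If $N(\rho)\le X$, then $W(\rho)\le X$ and $D(\rho)+2\le2X$. Both $\bar D_{-i}+1$ and $\bar W_{-i}$ are at most $K$. Hence $Q\le3XK$.

Phase $j$ has $2j^2$ runs, and $\sum_j2j^2\delta/(4j^4)<\delta$. So (3) holds in every run with probability at least $1-\delta$. On this event, the stopping rule ensures that any output is an $\epsilon$-NE.

Let $\lambda_j=\ln(12|A|^2j^4/\delta)$, and let $j$ be the least positive integer with
$$2^j\ge512\,Q\lambda_j/\epsilon^2.$$
Fix a player $i$ and an optimal $\rho$ attaining the minimum in the definition of $Q$. Choose powers of two with
$$\frac{\epsilon}{32W(\rho)}<\beta\le\frac{\epsilon}{16W(\rho)},\qquad\frac{\epsilon}{64\bar W_{-i}}<\eta\le\frac{\epsilon}{32\bar W_{-i}}.$$
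Both lie in the grid of phase $j$, because $W(\rho)$ and $\bar W_{-i}$ lie in $[1,Q]$. With $T=2^j$, each of the four error terms in (3) is at most $\epsilon/8$. Thus $L_i\ge v_i^*-\epsilon/2$ for both players, and ASP stops by phase $j$.

It has then used at most $\sum_{l\le j}2l^22^l\le4j^22^j$ episodes. By minimality, $2^j\le1024\,Q\lambda_j/\epsilon^2$. This implies $j=O(\log(2Q|A|/(\epsilon\delta)))$ and gives the stated bound. ∎

### Proof of Proposition 6

Consider a successful run, with average strategies $\bar\pi_1$ and $\bar\pi_2$. Every row contains a zero, so $g_1(\bar\pi_1)$ is half the probability of stopping. That probability is therefore at least $3/4$, and player 1's average payoff is at most $5/8$. By the regret bound, each row earns at most $3/4$ against $\bar\pi_2$. So $\bar\pi_2$ puts probability at least $1/4$ on the zero of every row.

Extend the algorithm by reading one more cell in each row, drawn from $\bar\pi_2$. It now makes at most $T'=T+n$ reads and finds at least $3n/16$ distinct zeros in expectation.

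Place the zeros independently and uniformly. At most $2T'/n$ rows receive more than $n/2$ reads. Each of the first $n/2$ reads in a row finds a new zero with conditional probability at most $2/n$. The expected number of zeros found is thus at most $4T'/n$. Hence $T\ge3n^2/64-n\ge n^2/64$. ∎

### Proof of Theorem 7

We use a standard change-of-measure argument.

**Lemma 8.** *There are $R\ge8$ rows of $m$ cells. One row is special, and every other row has exactly one low cell. Suppose an algorithm makes at most $T$ probes and names the special row with probability at least $3/4$ on every such input.*

*(a) If a probe reveals whether a cell is low, then $T\ge Rm/16$.*

*(b) If a probe returns an independent Bernoulli sample, with mean $1/2$ for a high cell and $1/2-\Delta$ for a low cell, where $0<\Delta\le1/4$, then $T\ge Rm/(64\Delta^2)$.*

*Proof.* Let $\mathbb P$ be the law under which every row has an independent uniformly placed low cell. Run the algorithm under $\mathbb P$ with the same limit of $T$ probes.

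Put $u=8T/R$. Let $\mathcal E_r$ be the event that the algorithm names row $r$ or attempts more than $u$ probes in it. At most $R/8+1\le R/4$ of these events occur in any run. Fix $r$ with $\mathbb P(\mathcal E_r)\le1/4$.

Let $\mathbb Q$ be the law in which row $r$ is special, and let $\mathbb P_j$ be the law in which its low cell is $j$. The other rows are distributed as before. Then $\mathbb Q(\mathcal E_r)\ge3/4$, and $\mathbb P$ is the average of the $\mathbb P_j$.

Halt the algorithm just before it exceeds $u$ probes in row $r$. The transcript of the halted run determines $\mathcal E_r$. For the laws of this transcript,
$$\frac12\le\frac1m\sum_j\mathrm{TV}(\mathbb Q,\mathbb P_j).\tag{12}$$
Let $n_j$ be the expected number of probes of cell $(r,j)$ in the halted run under $\mathbb Q$. Then $\sum_jn_j\le u$.

In case (a), runs under $\mathbb Q$ and $\mathbb P_j$ can be coupled to agree until that cell is probed. So $\mathrm{TV}(\mathbb Q,\mathbb P_j)\le n_j$, and (12) gives $u\ge m/2$.

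In case (b), the chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_j)=-\tfrac12n_j\ln(1-4\Delta^2)\le4\Delta^2n_j.$$
By the inequalities of Pinsker and Jensen, the right side of (12) is at most $\sqrt{2\Delta^2u/m}$. Hence $u\ge m/(8\Delta^2)$.

Both claims follow from $T=Ru/8$. ∎

*Part (a).* Take $\Gamma(d,n,m)$ with
$$d=\lfloor\log_2(1/(4\epsilon))\rfloor,\qquad n=\lfloor K/4\rfloor,\qquad m=\lfloor X/2\rfloor.$$
Player 1 receives $1$ after a pass or at a high cell, and $0$ at a low cell. Player 1 secures $1$ by playing the bits of the special row's board and then that row. Passing is therefore optimal for player 2, and it has size $2$.

Every plan of player 1 has size $3d+m+4$. Every plan of player 2 has size at most $4d+2n+2$. Since $8d+16\le X\le K$, the game lies in $\mathcal G(X,K)$.

Let $\pi$ be $\epsilon$-optimal for player 1. Give each row the weight $x^\pi(h)$, where $h$ is the node reached by choosing it. These weights sum to $1$, because each bit of player 1 has exactly one matching continuation.

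Player 2 can play the bits of any board and then pick the low cell wherever there is one. So the non-special rows of each board have total weight at most $\epsilon$. The special row has weight at least $1-2^d\epsilon\ge3/4$, and $\pi$ identifies it.

Reading a node probes at most one cell. Lemma 8(a) with $R=2^dn$ gives
$$T\ge2^dnm/16=\Omega(XK/\epsilon).$$

*Part (b).* Take $\Gamma(0,n,m)$ with $n=\lfloor K/8\rfloor\ge8$ and $m=\lfloor X/4\rfloor$, and put $\Delta=3\epsilon$. A pass pays $1/2$. Each cell is a chance node with two leaves, paying player 1 either $1$ or $0$. The mean is $1/2$ at a high cell and $1/2-\Delta$ at a low cell.

The value is $1/2$. The special row is optimal for player 1, and passing is optimal for player 2. Plans of player 1 have size $3m+4\le X$, and plans of player 2 have size at most $4n+2\le K$. So the game lies in $\mathcal G(X,K)$.

A strategy that picks the special row with probability $q$ guarantees $1/2-\Delta(1-q)$. If it is $\epsilon$-optimal, then $q\ge2/3$, so it identifies that row. An episode probes at most one cell, and Lemma 8(b) gives
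$$T\ge\frac{nm}{576\,\epsilon^2}=\Omega(XK/\epsilon^2).\qquad∎$$
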